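\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\credal}{\mathcal{P}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Ymax}{\hat{\mathbb{Y}}^{M}}
\newcommand{\lexpe}{\underline{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cov}{\mathrm{cov}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\begin{frontmatter}
\title{Skeptical inferences for the Hamming loss with $2^m$ lower expectations}
\author{Claude}
\date{Autonomous unpublished manuscript}

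\begin{abstract}
We study the cost of exact skeptical inference in a multi-label problem with $m$ labels, when uncertainty is an arbitrary convex set of probabilities and errors are counted by the Hamming loss. Carranza Alarc\'on and Destercke obtain the maximal predictions from $3^m-1$ lower expectations. Our results come in three parts. (1) If each lower expectation is returned with a distribution attaining it, then $2^m$ of them suffice. (2) This is optimal, leading constant included: every exact procedure needs $(1-o(1))2^m$ of them on some set of probabilities. (3) If only values are returned, then $m^{O(1)}2^m$ still suffice, provided that labels may be weighted, whereas $3^{m-1}$ are necessary for procedures restricted to unweighted partial Hamming losses.
\end{abstract}

\begin{keyword}
multi-label \sep imprecise probabilities \sep maximality \sep Hamming loss \sep oracle complexity
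\end{keyword}
\end{frontmatter}

\section{Introduction}

A multi-label classifier decides, for each of $m$ labels, whether it is relevant to an instance, so that its output is one of $2^m$ Boolean vectors. Data are seldom plentiful enough to identify a distribution over so large a space, and when errors are costly it is reasonable to return several vectors. One can do so by rejecting or abstaining on some labels~\cite{pillai,nguyen}. One can also replace the estimated distribution by a set of distributions, and discard a vector only when another one has a smaller expected loss under all of them~\cite{destercke,antonucci}. The vectors that survive this skeptical rule are called maximal.

For the Hamming loss, bounds on the marginal probabilities only give an outer approximation of the maximal set~\cite{destercke}. General-purpose exact algorithms~\cite{nakharutai} treat the alternatives as an unstructured list, and may need of the order of $4^m$ comparisons. Carranza Alarc\'on and Destercke~\cite[Proposition~3]{source} showed that $3^m-1$ lower expectations are enough for any set of probabilities. They were unable to lower this number substantially, and suggested that a polynomial procedure may not exist~\cite[Remark~3]{source}. Later work has turned to the ranking loss~\cite{ranking}. For the Hamming loss, we know of no better upper bound and of no lower bound.

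The purpose of this paper is to determine how many lower expectations are really needed. Our contributions are:
\begin{enumerate}
\item an exact procedure using at most $2^m$ lower expectations, each returned with a minimising distribution (Theorem~\ref{thm:main});
\item a variant that sees only the values of lower expectations, and uses $m^{O(1)}2^m$ of them (Theorem~\ref{thm:value});
\item a matching lower bound of $(1-o(1))2^m$, valid whatever functions are evaluated (Theorem~\ref{thm:lower});
\item a lower bound of $3^{m-1}$ when only the values of partial Hamming losses are used, which shows that the procedure of~\cite{source} is within a factor $3$ of the best one of its kind (Theorem~\ref{thm:three}).
\end{enumerate}

The upper bounds rest on the fact that two integer vectors with the same parities have an integer midpoint. This is the classical argument behind the theorem of Doignon, Bell and Scarf~\cite{doignon,bell,scarf}, which also explains the factor $2^m$ in the oracle complexity of integer convex optimisation~\cite{basuoertel,basu}. Those works concern the search for one integer point, whereas the maximal set is the answer to $2^m$ such searches, one per prediction. The new point is that all of them can be settled together, with one evaluation per subset of labels.

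Section~\ref{sec:prel} fixes the notation and the way in which costs are counted. Section~\ref{sec:upper} presents the two procedures, and Section~\ref{sec:lower} the two lower bounds. All proofs are gathered in~\ref{app:proofs}.

\section{Preliminaries}\label{sec:prel}

\subsection{Multi-label problem}

Let $[m]=\{1,\dots,m\}$ and $\Y=\{0,1\}^m$. The instance is fixed throughout, and $Y=(Y_1,\dots,Y_m)$ is its random label vector. The Hamming loss of a prediction $y$ is $\ell_H(y,Y)=|\{i:y_i\ne Y_i\}|$. A \emph{partial Hamming loss} counts the errors on a given subset of labels only. We write $e_i$ for the unit vectors, $\one_I$ for the indicator vector of $I\subseteq[m]$, and $\one=\one_{[m]}$.

The difference of two predictions belongs to $\{-1,0,1\}^m$, and we call the elements of this set \emph{moves}. The support of a move $a$ is $\supp(a)=\{i:a_i\neq0\}$. We write $b\sqsubseteq a$ if $b_i\in\{0,a_i\}$ for all $i$, that is, if $b$ performs some of the label changes of $a$. The move $\one-2y$ changes every label of $y$.

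\subsection{Skeptic inference with sets of distributions}

Uncertainty is described by a \emph{credal set} $\credal$, a non-empty convex set of distributions on $\Y$. The lower expectation of a function $f:\Y\to\R$ is $\lexpe(f)=\inf_{P\in\credal}\mathbb{E}_P(f)$. Taking the closure of $\credal$ changes no lower expectation, so we assume that $\credal$ is closed. The infimum is then attained.

\begin{definition}[Maximality, see~\cite{troffaes}]
A vector $y'$ dominates $y$ if $\lexpe\big(\ell_H(y,\cdot)-\ell_H(y',\cdot)\big)>0$. The set of vectors dominated by no other is denoted by $\Ymax_\credal$.
\end{definition}

As in~\cite[Proposition~3]{source}, the cost of a procedure is the number of lower expectations it computes. We distinguish two cases.

\begin{definition}[Evaluations]
A \emph{value evaluation} of $f$ returns $\lexpe(f)$. A \emph{full evaluation} also returns some $P\in\credal$ with $\mathbb{E}_P(f)=\lexpe(f)$, together with its marginals. A procedure knows $m$ and accesses $\credal$ only through evaluations. It must work whichever minimisers are returned.
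\end{definition}

The usual ways of computing a lower expectation produce a minimiser along the way. This is the case when one solves a linear program, scans a list of extreme points, or runs the backward recursion on an imprecise probability tree used in~\cite{source}.

\section{Skeptic inference for the Hamming loss}\label{sec:upper}

For a distribution $P$, let $\mu(P)\in[-1,1]^m$ have coordinates $2P(Y_i=1)-1$. For $a\in\R^m$, put
\[
f_a(Y)=\sum_{i=1}^m a_i(2Y_i-1),\qquad L(a)=\lexpe(f_a)=\min_{P\in\credal}\ip{a}{\mu(P)}.
\]
The function $L$ is finite and concave, and $L(0)=0$. When $a$ is a move, $(f_a+|\supp(a)|)/2$ is a partial Hamming loss, and every partial Hamming loss has this form.

We say that a move $a$ is \emph{improving} if $L(a)>0$, and \emph{covered} if some $b\sqsubseteq a$ is improving. The next lemma restates the reduction of~\cite{source} in these terms.

\begin{lemma}\label{lem:moves}
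A vector $y'$ dominates $y$ if and only if $y'-y$ is improving. Hence $y\in\Ymax_\credal$ if and only if $\one-2y$ is not covered.
\end{lemma}

The procedure of~\cite{source} evaluates $L$ at all $3^m-1$ non-zero moves. We now show that most of these evaluations can be avoided, first with full evaluations and then with values only.

\subsection{General case}

A \emph{certificate} for a move $a$ is a set $H=\{x\in\R^m:\ip{w}{x}\le\beta\}$ that contains $a$ and no improving move ($w=0$ is allowed). For each $P\in\credal$, the set
\[
H_P=\{x:\ip{\mu(P)}{x}\le0\}
\]
contains no improving move. So if $L(a)\le0$, a full evaluation of $f_a$ provides a certificate $H_P$ for $a$.

Call a move $a$ a \emph{candidate} if no $b\sqsubseteq a$ with $b\neq a$ is improving. The other moves are covered whatever their own value, so only candidates need to be examined.

\begin{lemma}\label{lem:mid}
Let $a\neq u$ be candidates with the same support. Then $c=(a+u)/2$ is a move with strictly smaller support, and it is not covered. Every certificate for $c$ is a certificate for $a$ or for $u$. In particular, each support carries at most one improving candidate.
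\end{lemma}

This suggests treating the supports by increasing size, and organising a knock-out tournament between the candidates of each support. Every match is decided by a certificate that is already known, and only the winner is evaluated. Algorithm~\ref{alg} carries this out.

\begin{algorithm}[ht]
\caption{Maximal predictions with one evaluation per subset of labels}\label{alg}
\KwData{evaluations of a credal set $\credal$}
\KwResult{$\Ymax_\credal$}
$\cov[0]\leftarrow$ false, $H[0]\leftarrow$ a certificate for $0$\;
\ForEach{non-empty $I\subseteq[m]$, by increasing size}{
  $u\leftarrow$ none\;
  \ForEach{move $a$ with $\supp(a)=I$}{
    $\cov[a]\leftarrow\bigvee_{i\in I}\cov[a-a_ie_i]$\;
    \If{$\cov[a]$ is false}{
      \lIf{$u=$ none}{$u\leftarrow a$}
      \lElseIf{$a\in H[(a+u)/2]$}{$H[a]\leftarrow H[(a+u)/2]$}
      \lElse{$H[u]\leftarrow H[(a+u)/2]$, then $u\leftarrow a$}
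    }
  }
  \If{$u\neq$ none}{
    evaluate $L(u)$\;
    \lIf{$L(u)>0$}{$\cov[u]\leftarrow$ true}
    \lElse{$H[u]\leftarrow$ a certificate for $u$}
  }
}
\Return $\{y\in\Y:\cov[\one-2y]\text{ is false}\}$\;
\end{algorithm}

\begin{theorem}\label{thm:main}
For every credal set $\credal$, Algorithm~\ref{alg} returns $\Ymax_\credal$ after at most $2^m$ full evaluations and $O(m3^m)$ other arithmetic operations. Moreover, the convex hull of the at most $2^m$ distributions returned by these evaluations has the same maximal set as $\credal$.
\end{theorem}

With $6$ labels the count falls from $728$ to at most $64$, and with $14$ labels from $4\,782\,968$ to at most $16\,384$.

\begin{example}
Take the tree of~\cite[Example~4]{source}, given by
\begin{gather*}
P(Y_1=1)\in[0.456,0.556],\\
P(Y_2=1\mid Y_1=0)\in[0.138,0.238],\qquad P(Y_2=1\mid Y_1=1)\in[0.613,0.713].
\end{gather*}
Let $P_0$ use the three lower endpoints and $P_1$ the three upper ones. Then $\mu(P_0)=(-0.088,-0.2908)$ and $\mu(P_1)=(0.112,0.0042)$. Suppose that the first evaluation returns $P_0$.

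As $H_{P_0}$ contains $(1,0)$ and $(0,1)$, the supports of size one only require $L(-1,0)=-0.112$ and $L(0,-1)=-0.0042$, both attained by $P_1$. On the support $\{1,2\}$, the move $(1,-1)$ eliminates $(1,1)$, $(-1,1)$ and $(-1,-1)$. The midpoints are $(1,0)$, $(0,0)$ and $(0,-1)$, with certificates $H_{P_0}$, $H_{P_0}$ and $H_{P_1}$. A last evaluation gives $L(1,-1)=0.0028>0$. We obtain $\Ymax_\credal=\{(0,0),(1,0),(1,1)\}$ with four evaluations instead of eight.
\end{example}

The exponent can be reduced to the number of labels on which the outer approximation of~\cite{destercke} abstains.

\begin{corollary}\label{cor:undecided}
Let $k$ be the number of labels $i$ such that $\min_{P\in\credal}P(Y_i=1)\le\frac12\le\max_{P\in\credal}P(Y_i=1)$. Then $\Ymax_\credal$ can be found with at most $2m+2^k$ full evaluations.
\end{corollary}

\begin{remark}\label{rem:time}
Algorithm~\ref{alg} still visits every move, but a visit costs only $O(m)$ arithmetic operations. If an evaluation costs $T$, the total is $2^mT+O(m3^m)$, against $(3^m-1)T$ in~\cite{source}. When functions on $\Y$ are handled as tables, $T\ge2^m$ and the second term is negligible. For instance, with one backward recursion on a full tree per evaluation, the running time goes from $\Theta(6^m)$ to $O(4^m)$.
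\end{remark}

\subsection{Inference from values only}

Algorithm~\ref{alg} uses minimisers only to obtain certificates. A certificate can also be built from values of $L$ at weighted vectors. Approximating a supergradient is not enough for this, because $L$ may be non-differentiable and may take arbitrarily small non-zero values. We therefore round approximate separating hyperplanes to exact ones, one dimension at a time, in the manner of Frank and Tardos~\cite{franktardos}.

\begin{proposition}\label{prop:cert}
Given a move $c$ with $L(c)\le0$, a deterministic algorithm finds a certificate for $c$, with integer coefficients, in time polynomial in $m$. It accesses $\credal$ only by comparing values of $L$ at rational vectors of polynomial encoding length.
\end{proposition}

\begin{theorem}\label{thm:value}
For every credal set $\credal$, the set $\Ymax_\credal$ can be computed deterministically and exactly with $m^{O(1)}2^m$ value evaluations and $m^{O(1)}3^m$ other bit operations. The polynomial factors do not depend on $\credal$.
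\end{theorem}

This result uses the ellipsoid method, and its interest is theoretical. It shows that the base $2$ requires neither minimisers nor any regularity or margin assumption on $\credal$.

\begin{remark}
Theorems~\ref{thm:main} and~\ref{thm:value} hold for every loss of the form $\sum_i\ell_i(y_i,Y)$, which includes label-dependent and asymmetric costs. It suffices to replace $2Y_i-1$ by $\ell_i(0,Y)-\ell_i(1,Y)$ in $f_a$, and to let $\mu_i(P)$ be the expectation of this difference.
\end{remark}

\section{Lower bounds for the Hamming loss}\label{sec:lower}

Here we allow randomised procedures. A procedure has \emph{error} $\delta<1/2$ if, for every credal set, it returns the maximal set with probability at least $1-\delta$. Exact procedures correspond to $\delta=0$.

\subsection{Arbitrary functions}

Let $\mathcal B$ be a non-empty family of non-empty subsets of $[m]$. A set $J\subseteq[m]$ is a \emph{transversal} if it meets every $B\in\mathcal B$. It is \emph{tight} if it is a transversal and $|J\cap B|=1$ for some $B\in\mathcal B$. Let $\mathcal T(\mathcal B)$ be the family of tight sets. The next proposition builds a credal set in which each tight set contributes an extreme point that cannot be ignored.

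\begin{proposition}\label{prop:tight}
For each such $\mathcal B$, there are a credal set and a choice of minimisers on which every procedure with error $\delta$ makes, in expectation, at least $(1-2\delta)|\mathcal T(\mathcal B)|$ full evaluations.
\end{proposition}

The family $\mathcal B=\{\{1\}\}$ has $2^{m-1}$ tight sets. With a random family, almost every set is tight.

\begin{lemma}\label{lem:count}
There are families $\mathcal B$ with $|\mathcal T(\mathcal B)|\ge\big(1-O(m^{-1/2}\log^{3/2}m)\big)2^m$.
\end{lemma}

The tight sets form the boundary of the monotone family of transversals. To our recollection, estimates of this kind for such boundaries go back to Kostochka~\cite{kostochka}, and the random family is of the type used by Talagrand~\cite{talagrand}. We claim no novelty for Lemma~\ref{lem:count}, and include its proof for completeness.

\begin{theorem}\label{thm:lower}
Let $N(m)$ be the least worst-case number of full evaluations of an exact procedure. Then $N(m)\ge2^{m-1}$ for all $m$, and
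\[
\big(1-O(m^{-1/2}\log^{3/2}m)\big)\,2^m\;\le\;N(m)\;\le\;2^m .
\]
Multiplied by $1-2\delta$, the lower bounds also apply to the worst-case expected number of evaluations of procedures with error $\delta$.
\end{theorem}

A value evaluation gives less information than a full one, so Theorem~\ref{thm:value} is optimal up to its polynomial factor. Theorem~\ref{thm:lower} also confirms, for procedures based on evaluations, the suggestion of~\cite[Remark~3]{source} that polynomial complexity is out of reach.

\subsection{Partial Hamming losses}

Our first procedure uses minimisers, and our second one uses weights. Without either of them, the base $3$ cannot be improved.

\begin{theorem}\label{thm:three}
For $m\ge2$, there is a credal set on which every procedure with error $\delta$ that only makes value evaluations of partial Hamming losses needs, in expectation, at least $(1-2\delta)3^{m-1}$ evaluations.
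\end{theorem}

This also covers evaluations of the differences $\ell_H(y,\cdot)-\ell_H(y',\cdot)$, which equal $f_{y'-y}$. Exponential lower bounds with base $3$ are known for the related problem of minimising certain quasiconvex functions over integer points by comparisons~\cite{chirkov}. Our construction does not rely on them.

\section{Conclusion and discussion}

Under the Hamming loss, exact skeptical inference over an arbitrary credal set takes $(1-o(1))2^m$ lower expectations with their minimisers, which is asymptotically one per possible prediction. The earlier count of $3^m-1$ is essentially the price of looking only at the values of partial Hamming losses. Keeping the minimisers, or allowing weights, brings the base down to $2$.

Two questions remain. First, our bounds settle the number of evaluations, but the bookkeeping of Algorithm~\ref{alg} still takes $O(m3^m)$ operations, and we do not know whether its base can be lowered. This matters when evaluations are cheap. Second, we do not know whether the polynomial factor of Theorem~\ref{thm:value} is necessary. Finally, our lower bounds concern general credal sets and do not preclude faster methods for structured ones, as the binary relevance models of~\cite{source} show.

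\appendix
\section{Result proofs}\label{app:proofs}

\subsection{General case}

\begin{proof}[\bf Proof of Lemma~\ref{lem:moves}]
Label $i$ contributes $(y'_i-y_i)(2Y_i-1)$ to $\ell_H(y,Y)-\ell_H(y',Y)$, so this difference is $f_{y'-y}(Y)$. As $y'$ ranges over $\Y$, the vector $y'-y$ ranges over the moves $b\sqsubseteq\one-2y$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:mid}]
For each $i$, either $a_i=u_i$ and $c_i=a_i$, or $a_i=-u_i\ne0$ and $c_i=0$. The second case occurs at least once. Thus $c$ is a move with $c\sqsubseteq a$ and strictly smaller support. Since $a$ is a candidate, no $b\sqsubseteq c$ is improving.

The complement of a certificate is convex, so a certificate containing $c$ contains $a$ or $u$. As $L(c)\le0$, a certificate for $c$ exists, and therefore $a$ and $u$ are not both improving.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
We show by induction on $|I|$ that, once the support $I$ has been treated, every move $a$ with this support satisfies:
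\begin{quote}
$\cov[a]$ is true if and only if $a$ is covered, and if it is false then $H[a]$ is a certificate for $a$.
\end{quote}
This holds for $a=0$. Let $I\neq\emptyset$, and assume the claim for smaller supports.

Every $b\sqsubseteq a$ with $b\ne a$ satisfies $b\sqsubseteq a-a_ie_i$ for some $i\in I$. Hence the disjunction that defines $\cov[a]$ is false exactly when $a$ is a candidate. The other moves are covered, and are correctly marked.

During the inner loop, every candidate met so far, except the current $u$, holds a certificate. Indeed, when a new candidate $a$ meets $u$, Lemma~\ref{lem:mid} and the induction hypothesis show that $H[(a+u)/2]$ is defined and is a certificate for the midpoint. If it does not contain $a$, then it contains $u$. In both cases it is assigned to a move that it contains.

A candidate that holds a certificate is not improving, hence not covered. The last $u$, if any, is covered if and only if $L(u)>0$, and this is tested. The claim follows, and the output is correct by Lemma~\ref{lem:moves}.

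One full evaluation of $f_0$ gives $H[0]$. Each of the $2^m-1$ non-empty supports takes at most one more, which also gives the certificate when one is needed. Each move costs at most $m$ look-ups, one midpoint and one inner product.

Finally, let $\credal'\subseteq\credal$ be the convex hull of the returned distributions. A move that is improving for $\credal$ is improving for $\credal'$, so covered moves remain covered. If $a$ is not covered for $\credal$, then neither is any $b\sqsubseteq a$. Each such $b$ lies in $H[b]=H_P$ for some $P\in\credal'$, and so is not improving for $\credal'$. The two sets thus have the same covered moves, and the same maximal vectors.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:undecided}]
Evaluate $L(\pm e_i)$ for all $i$. This identifies the set $U$ of the $k$ labels in the statement, and for each $i\notin U$ a sign $\sigma_i$ with $L(\sigma_ie_i)>0$. A vector $y$ with $1-2y_i=\sigma_i$ for some $i\notin U$ is dominated.

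For any other $y$ and any $b\sqsubseteq\one-2y$, we have $b_i\mu_i(P)\le0$ for all $i\notin U$ and $P\in\credal$. Setting these coordinates of $b$ to zero does not decrease $L(b)$. Hence $y$ is maximal if and only if its restriction to $U$ is maximal for the marginal credal set on $U$. Theorem~\ref{thm:main} settles this with at most $2^k$ evaluations.
\end{proof}

\subsection{Inference from values only}

We use two published results. Balls are Euclidean and closed.

\medskip\noindent\textbf{Weak separation}~\cite[Theorems~4.3.2 and~4.4.4]{gls}.
Let $C\subseteq\R^d$ be compact and convex. Suppose that it contains the ball of radius $\rho>0$ around $0$ and is contained in the ball of radius $R$ around $0$, where $\rho,R$ are known rationals. Given a membership oracle for $C$, a point $x^0\in\Q^d$ and a rational $\eta>0$, a deterministic algorithm does one of the following, in time polynomial in $d$ and in the encoding length of $\rho,R,x^0,\eta$:
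\begin{itemize}
\item it correctly asserts that $x^0$ is within distance $\eta$ of $C$; or
\item it finds $h\in\Q^d$ with $\|h\|_\infty=1$ such that $\ip{h}{x}\le\ip{h}{x^0}+\eta$ whenever the ball of radius $\eta$ around $x$ lies in $C$.
\end{itemize}

\noindent\textbf{Simultaneous approximation}~\cite[Proposition~1.39]{lll}.
Given $h\in\Q^d$ and a rational $\varepsilon\in(0,1)$, one can find in deterministic polynomial time a vector $p\in\Z^d$ and an integer $n$ with $1\le n\le2^{d(d+1)/4}\varepsilon^{-d}$ and $\|nh-p\|_\infty\le\varepsilon$.

\medskip
We first obtain a non-strict form of Proposition~\ref{prop:cert}.

\begin{lemma}\label{lem:step}
Let $g:\R^d\to\R$ be concave, and let $K=2^{d^2}(8d)^d$. By comparing values of $g$ at rational points, one can find in deterministic time polynomial in $d$ a non-zero $w\in\Z^d$ such that $\|w\|_\infty\le K+1$ and
\[
\ip{w}{z}\ge0\quad\text{for all }z\in\{-2,\dots,2\}^d\text{ with }g(z)>g(0).
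\]
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:step}]
Put $r=1/(32K)$. Let $v$ minimise $g$ among the $2d$ points $\pm re_i$. By concavity, $g\ge g(v)$ on their convex hull, which contains the ball of radius $\rho=r/d$ around $0$.

Suppose first that $g(v)\ge g(0)$. If some $z$ had $g(z)>g(0)$, concavity would give $g(-tz)<g(0)$ for all $t>0$, which is false for small $t$. So there is no such $z$, and we return $e_1$.

Suppose now that $g(v)<g(0)$, and let
\[
C=\{x\in[-2,2]^d:g(x)\ge g(v)\}.
\]
This set is convex, and compact because $g$ is continuous. It lies between the balls of radii $\rho$ and $2d$ around $0$, and membership takes at most one comparison. From $g(v)\ge\frac23g(\frac32v)+\frac13g(0)$ we get $g(\frac32v)<g(v)$, so $\frac32v\notin C$.

Apply weak separation with $x^0=3v$ and $\eta=\rho/2$. The first outcome is impossible: if $3v=x+x'$ with $x\in C$ and $\|x'\|_2\le\eta$, then $x'\in C$, and so $\frac32v=(x+x')/2\in C$. We therefore obtain a vector $h$. For every $z\in C$, convexity shows that the ball of radius $\rho/2$ around $z/2$ lies in $C$. Hence
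\[
\ip{h}{z}\le2(3r+\eta)\le8r=\frac1{4K}\qquad\text{for all }z\in C.
\]

Simultaneous approximation with $\varepsilon=1/(8d)$ gives $p$ and $n\le K$. Put $w=-p$. Since $\|nh\|_\infty=n\ge1$, we have $w\ne0$ and $\|w\|_\infty\le K+1$. If $z\in\{-2,\dots,2\}^d$ and $g(z)>g(0)$, then $z\in C$ and
\[
\ip{w}{z}=\ip{nh-p}{z}-n\ip{h}{z}\ge-\tfrac14-\tfrac14 .
\]
The left-hand side is an integer, so it is non-negative.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:cert}]
We construct vectors $w^1,\dots,w^m\in\Z^m$. At step $j$, let
\[
V_j=\{z\in\R^m:\ip{w^k}{z}=0\text{ for all }k<j\}.
\]
We maintain a set $S_j\subseteq[m]$ of size $m-j+1$ such that the coordinate projection $V_j\to\R^{S_j}$ is a bijection, and we denote its inverse by $\lambda_j$. Initially $S_1=[m]$.

Apply Lemma~\ref{lem:step} to the concave function $x\mapsto L(c+\lambda_j(x))$ on $\R^{S_j}$, and extend the result by zeros to get $w^j$. Remove from $S_j$ an index at which $w^j$ is non-zero to get $S_{j+1}$. The equation $\ip{w^j}{z}=0$ determines this coordinate from those in $S_{j+1}$, so the bijection property is preserved. At the end, $V_{m+1}=\{0\}$.

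The entries of each $w^j$ have $O(m^2)$ bits, by the bound of Lemma~\ref{lem:step}. Each $\lambda_j$ is obtained by solving a linear system with these entries, and so has polynomial encoding length. The whole construction thus takes polynomial time.

Let $a$ be an improving move, and put $z=a-c\in\{-2,\dots,2\}^m$. Then $L(c+z)>0\ge L(c)$, and in particular $z\ne0$. Let $j$ be the first index with $\ip{w^j}{z}\ne0$. Then $z\in V_j$, so $z$ is the image under $\lambda_j$ of its restriction to $S_j$. Lemma~\ref{lem:step} now gives $\ip{w^j}{z}\ge1$.

Put $M=1+2\max_k\|w^k\|_1$ and $w=\sum_kM^{m-k}w^k$. These do not depend on $a$, and $|\ip{w^k}{z}|\le M-1$ for all $k$. Therefore
\[
\ip{w}{z}\ge M^{m-j}-(M-1)\sum_{k>j}M^{m-k}=1 .
\]
So $\{x:\ip{w}{x}\le\ip{w}{c}\}$ contains $c$ and no improving move.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:value}]
Run Algorithm~\ref{alg}, obtaining its at most $2^m$ new certificates from Proposition~\ref{prop:cert}. The correctness argument for Theorem~\ref{thm:main} applies to arbitrary certificates. Each comparison takes two value evaluations, and each test $a\in H$ involves integers of polynomial length.
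\end{proof}

\subsection{Lower bounds}

Both constructions use the following two observations.

First, any finite non-empty set $G\subset\R^m$ defines a credal set. Choose $\kappa>0$ with $\kappa G\subseteq[-1,1]^m$. For $q\in G$, let $P_q$ be the product distribution with $\mu(P_q)=\kappa q$, and let $\credal_G$ be the convex hull of the $P_q$. For this set, $L(a)=\kappa\min_{q\in G}\ip{a}{q}$. We keep the same $\kappa$ for all subsets of $G$.

Second, run a procedure with error $\delta$, using the same random choices, on two credal sets with different maximal sets. Both outputs are correct with probability at least $1-2\delta$. So, with at least this probability, the two runs receive different answers to some evaluation that they share.

\begin{proof}[\bf Proof of Proposition~\ref{prop:tight}]
For each tight set $J$, fix $B_J\in\mathcal B$ and $i_J$ with $J\cap B_J=\{i_J\}$, and define
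\[
q^J_i=\begin{cases}|J|-1&\text{if }i=i_J,\\-1&\text{if }i\in J\setminus\{i_J\},\\m&\text{if }i\notin J.\end{cases}
\]
Let $G$ consist of these points and of the points $\one_B$ for $B\in\mathcal B$.

Let $I$ be a transversal. Then $\ip{\one_I}{\one_B}>0$ for all $B\in\mathcal B$. If $I\not\subseteq J$, then $\ip{\one_I}{q^J}\ge m-(|J|-1)>0$. If $I\subseteq J$, then $I$ contains $i_J$ because it meets $B_J$, and so $\ip{\one_I}{q^J}=|J|-|I|$. Consequently, for every tight $J$,
\begin{equation}\label{eq:private}
\ip{\one_J}{q^J}=0\qquad\text{and}\qquad\ip{\one_J}{q}>0\quad\text{for all other }q\in G .
\end{equation}
In particular, the points $q^J$ are pairwise distinct.

Fix a tight set $J$ and let $y^J=\one-\one_J$. We claim that $y^J$ is maximal for $\credal_G$. A move $b\sqsubseteq\one-2y^J$ has the form $\one_I-\one_{I'}$, with $I\subseteq J$ and $I'\cap J=\emptyset$. There are three cases.
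\begin{itemize}
\item If $I'\ne\emptyset$, then $\ip{b}{q^J}\le|J|-1-m<0$.
\item If $I'=\emptyset$ and $I$ misses some $B\in\mathcal B$, then $\ip{b}{\one_B}=0$.
\item If $I'=\emptyset$ and $I$ is a transversal, then $I\cap B_J=\{i_J\}$. So $I$ is tight and $\ip{b}{q^I}=0$.
\end{itemize}
Thus no such $b$ is improving, which proves the claim. On the other hand, \eqref{eq:private} shows that $\one_J$ is improving for $\credal_{G\setminus\{q^J\}}$. For this smaller set, $y^J$ is dominated by $\one$.

Order $G$ once and for all. For $G$ or any of its subsets, answer a full evaluation of an arbitrary function $f$ with the first $P_q$ that minimises $\mathbb{E}_{P_q}(f)$. The runs on $\credal_G$ and $\credal_{G\setminus\{q^J\}}$ then receive the same answers until the former receives $P_{q^J}$. By the second observation, the run on $\credal_G$ receives $P_{q^J}$ with probability at least $1-2\delta$. Each evaluation returns one distribution, so summing over $J$ gives the result.
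\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:count}]
Put $\tau=\sqrt{(\ln m)/m}$, and take $m$ large enough for $\tau\le1/2$ to hold. Let
\[
s=\lfloor1/\tau\rfloor,\qquad t=\lceil8\cdot2^s(\ln m)/s\rceil .
\]
Form $\mathcal B$ from $t$ independent sets, each consisting of the values of $s$ independent uniform draws from $[m]$.

Call $J$ balanced if $p=|J|/m$ satisfies $|2p-1|\le\tau$. By Hoeffding's inequality, all but a fraction $2m^{-1/2}$ of the subsets of $[m]$ are balanced. Fix a balanced $J$. We have $s\tau\le1$, and $1-\tau\ge4^{-\tau}$ since $\tau\le1/2$. Hence
\[
\tfrac14\,2^{-s}\le(1-p)^s\le e\,2^{-s}\qquad\text{and}\qquad p\ge\tfrac14 .
\]
A given random set therefore misses $J$ with probability at most $e2^{-s}$. It meets $J$ in exactly one point with probability at least $sp(1-p)^{s-1}\ge s2^{-s}/16$. So $J$ fails to be tight with probability at most
\[
te2^{-s}+\exp(-ts2^{-s}/16)\le e\Big(\frac{8\ln m}{s}+2^{-s}\Big)+m^{-1/2}=O(m^{-1/2}\log^{3/2}m).
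\]
The expected number of tight sets is thus as stated, and some outcome has at least this many.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:lower}]
The upper bound is Theorem~\ref{thm:main}. For the lower bounds, apply Proposition~\ref{prop:tight} to $\{\{1\}\}$ and to the family of Lemma~\ref{lem:count}.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:three}]
The allowed evaluations amount to reading $L$ at moves. Put $n=m-1$, and write moves as $(t,z)$ with $t\in\{-1,0,1\}$ and $z\in\{-1,0,1\}^n$. Let $|z|=|\supp(z)|$.

For $x\in\{-1,0,1\}^n$ and $v\in\{0\}\cup\{\pm e_i:x_i=0\}$, define
\[
q^{x,v}=3^{|x|}\,\big(4|x|-1,\;2v-4x\big)\in\R\times\R^n,
\]
so that
\[
\ip{(1,z)}{q^{x,v}}=3^{|x|}\Big(-1+4\big(|x|-\ip{x}{z}\big)+2\ip{v}{z}\Big).
\]
For $z\in\{-1,0,1\}^n$, this quantity behaves as follows.
\begin{enumerate}
\item[(i)] If $z=x$, it equals $-3^{|z|}$.
\item[(ii)] If $x\not\sqsubseteq z$, then $|x|-\ip{x}{z}\ge1$, and it is positive.
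\item[(iii)] If $x\sqsubseteq z$ and $x\ne z$, it is at least $-3^{|x|+1}\ge-3^{|z|}$. It is positive for $v=z_ie_i$, where $i$ is any index with $x_i=0\ne z_i$.
\end{enumerate}

Let $R=4\cdot3^n$. Let $G$ consist of all the $q^{x,v}$ and of the points $(mR,R\sigma)$ with $\sigma\in\{-1,1\}^n$, which we call top points. The inner product of a top point with any move $(1,z)$ is at least $mR-nR>0$. Together with (i)--(iii), this gives
\[
\min_{q\in G}\ip{(1,z)}{q}=-3^{|z|},\quad\text{attained at every }q^{z,v}.
\]
Every point of $G$ has first coordinate at most $mR$, and its other coordinates lie in $[-R,R]$. So for $t\in\{-1,0\}$,
\[
\min_{q\in G}\ip{(t,z)}{q}=tmR-R|z|\le0,\quad\text{attained at a top point.}
\]
No move is improving for $\credal_G$, and every vector is maximal.

Now fix $u\in\{-1,0,1\}^n$ and let $G_u=\{q\in G:\ip{(1,u)}{q}>0\}$. This set contains all top points. By (ii) and (iii), it also contains some $q^{x,v}$ for each $x\ne u$. Hence $\credal_{G_u}$ and $\credal_G$ have the same value of $L$ at every move other than $(1,u)$. But $(1,u)$ is improving for $\credal_{G_u}$, so some vector is not maximal for that set.

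By the second observation, the run on $\credal_G$ evaluates $L(1,u)$ with probability at least $1-2\delta$. Summing over the $3^{m-1}$ choices of $u$ completes the proof.
\end{proof}

\end{document}
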